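# Minimax rates for martingale nonlinear regression under a pairwise short-range dependence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with martingale difference errors, local polynomial fits have their usual pointwise limits when the predictors satisfy a short-range dependence condition on pairs of observations. We determine how well the whole function can be estimated under this condition. Suppose that, on a cube in $\mathbb R^p$, the regression function is $s$-Hölder, the design density is bounded below and the conditional variance is bounded. Then the minimax $L^q$ risk for a derivative of order $k<s$ has the order of Stone's rate plus $n^{-(s-k)/(2p)-1/(2q)}$. Hence Stone's uniform rate is attainable if and only if $s\ge p/2$, and his $L^q$ rate for the function is attainable for every $s$ if and only if $q\le 6+4\sqrt2$. We also find the rates for $2r$-wise independent designs, and the order of the narrowest fixed-width confidence band. The loss disappears for Markov designs, but it occurs for autoregressions with bounded martingale difference innovations.

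*Key words and phrases:* Local polynomial fitting, partial derivative estimation, minimax rate, limited independence, confidence bands, nonlinear autoregression.

## 1. Introduction

Local polynomial estimators often behave for time series as they do for independent data. Lu (1999) showed how little is needed for this at a fixed point. When the errors are martingale differences, the local linear and local quadratic fits have their usual normal limits under the condition of Castellana and Leadbetter (1986), which involves only the joint densities of *pairs* of predictors. He suggested that this condition may be minimal. He also noted that testing for nonlinearity calls for a simultaneous band for the derivative, for which no theory was available.

Results for the whole function have used other assumptions. Stone (1982) found the optimal rates for independent data. Masry (1996) and Hansen (2008) obtained uniform rates under strong mixing with prescribed decay. Chen and Christensen (2015) attained Stone's uniform rate with martingale difference errors, sufficiently fast $\beta$-mixing and smoothness above half the dimension. Bands and strong approximations are given by Liu and Wu (2010) and Cattaneo *et al.* (2022). Guerre (2000), Delattre and Gaïffas (2011) and Wang and Chan (2014) allow very general designs by working with occupation times or conditional variances, which must then be controlled separately.

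This paper asks whether the pairwise condition, which makes each point as easy as in the independent case, does the same for the whole function. To our knowledge the question has not been studied. The answer is no, and Section 2 gives the exact order of the loss. The cause is that a stationary sequence of pairwise independent uniform variables can avoid a cube of volume $n^{-1/2}$ for $n$ steps, whereas the largest cube avoided by an independent sample has volume of order $n^{-1}\log n$. The position of this hole is random, so it does not affect limits at a fixed point. In Section 3 we show that the loss separates autoregressions with independent innovations from those with martingale difference innovations.

Several ingredients have precedents. Pairwise independence does not imply the central limit theorem (Janson (1988), Bradley (1989)), and it permits very uneven occupancy in hashing (Alon *et al.* (1999)). Our designs are built from the bits of Alon *et al.* (1986); the probability that such bits all agree is studied by Benjamini *et al.* (2012). That holes govern the error of noiseless recovery is familiar in approximation theory, see Krieg and Sonnleitner (2024). Our estimator combines a design-dependent bandwidth, as in Guerre (2000), with the standard device of truncating the responses.

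We observe $(X_{i-1},Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, where

$$Y_i=m(X_{i-1})+\nu^{1/2}(X_{i-1})\varepsilon_i. \tag{1.1}$$

Fix $s>0$ and $M\ge1$, and put $d=\lceil s\rceil-1$. Estimation takes place on a unit cube $I$, taken to be $[0,1)^p$ except in Subsection 3.2. Labels (A) and (C) follow Lu (1999).

(A) The $X_i$ and $\varepsilon_i$ are adapted to a filtration $\{\mathcal F_i\}$, with $E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1})=1$.

(C) The sequence $\{X_i\}$ is strictly stationary. The density $f$ of $X_0$ and the densities $f_j$ of $(X_0,X_j)$ satisfy

$$\sup_{u,u'}\sum_{j\ge p}|f_j(u,u')-f(u)f(u')|\le M. \tag{1.2}$$

(D) On $I$ we have $f\ge1/M$ and $\nu\le M$. On its closure, the derivatives of $m$ of orders $0,\dots,d$ are bounded by $M$, and those of order $d$ are Hölder continuous with exponent $s-d$ and constant $M$.

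Lu's condition (B), a bound on conditional moments of order above two, is not needed for our upper bounds and holds in all our examples. His sum in (1.2) starts at $j=1$. We start at $p$ because $f_j$ does not exist for $j<p$ when $X_i$ consists of $p$ lags of a scalar series. The results of Section 2 hold under either version.

Let $\mathcal P_1$ be the class of models satisfying (A), (C) and (D). For an integer $r\ge2$, let $\mathcal P_r$ be the subclass in which any $2r$ of the $X_i$ are independent. Let $\partial$ be a fixed partial derivative of order $k\le d$, and let $\|\cdot\|_q$, $1\le q\le\infty$, be the $L^q$ norm on $I$. Stone's rate for $\partial m$ is

$$\rho_n=(\ell/n)^{(s-k)/(2s+p)},\qquad \ell=1\ \text{ if } q<\infty,\quad \ell=\log n\ \text{ if } q=\infty. \tag{1.3}$$

We write $\sigma=(s-k)/p$, and $|B|$ for the volume of a set $B$. Throughout, $n$ is sufficiently large. Positive constants $c,C$, and those implied by $\asymp$, depend only on $s,p,q,r,M$. We do not seek sharp constants or adaptation to unknown $s$.

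## 2. Optimal rates

We first define the estimator. Let $\phi(u)$ be the vector of monomials of degree at most $d$. By convergence of Riemann sums, there is an integer $J$ with the following property. If one point $z$ is chosen in each of the $2^{Jp}$ dyadic subcubes of $[0,1)^p$ of side $2^{-J}$, then

$$\sum_z\phi(z)\phi(z)^T\ \text{ has smallest eigenvalue at least } c. \tag{2.1}$$

Fix a large constant $\Lambda\ge2^{Jp+1}M$ and put

$$N=\lceil \ell(n/\ell)^{2s/(2s+p)}\rceil,\qquad T=(N/\ell)^{1/2},\qquad h=\min\{2^{-j}: n2^{-jp}\ge\Lambda N\}. \tag{2.2}$$

Then $h^{s-k}\asymp\rho_n$ and $T^{-1}\asymp h^s$. Let $\tilde Y_i=\max\{-T,\min(Y_i,T)\}$.

Consider a dyadic cube $B\subset I$ with side $\eta\in[h,1]$ and lower corner $x_B$. Its *cells* are its dyadic subcubes of side $2^{-J}\eta$. Call $B$ *filled* if every cell contains at least $N$ of $X_0,\dots,X_{n-1}$. Put $\chi_i=1$ if $X_{i-1}$ lies in $B$ and is among the first $N$ predictors to enter its cell, and $\chi_i=0$ otherwise. If $B$ is filled, let $\hat m_B(x)=\hat\beta^T\phi((x-x_B)/\eta)$, where $\hat\beta$ minimizes

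$$\sum_{i=1}^n\chi_i\{\tilde Y_i-\beta^T\phi((X_{i-1}-x_B)/\eta)\}^2. \tag{2.3}$$

The estimate $\hat g_n(x)$ of $\partial m(x)$ is $\partial\hat m_B(x)$, where $B$ is the smallest filled cube containing $x$. If there is none, $\hat g_n(x)=0$.

### 2.1 *Risk in $L^q$*

For a class $\mathcal P$ of models, let $R_n(\mathcal P)=\inf_{\hat g}\sup_{\mathcal P}E\|\hat g-\partial m\|_q$, where the infimum is over all estimators.

**THEOREM 1.** *For every $r\ge1$ and $1\le q\le\infty$,*

$$R_n(\mathcal P_r)\asymp\rho_n+n^{-\frac r{r+1}\left(\frac{s-k}p+\frac1q\right)}, \tag{2.4}$$

*and $\hat g_n$ attains this order. The lower bound already holds, with only $m$ varying, for independent $N(0,1)$ errors and one fixed design independent of them. This design depends only on $p$ and $r$. It is stationary and ergodic, uniform on $I$, and $(2r+1)$-wise independent.*

*Remark 1.* For $q=\infty$, (2.4) has the order of $\rho_n$ if and only if $s\ge p/(2r)$. Thus no finite order of independence restores Stone's uniform rate for all $s$. The local quadratic estimation of a gradient studied by Lu (1999) corresponds to $s=3$, $k=1$. Under (C), its optimal uniform rate is $(n^{-1}\log n)^{2/(p+6)}$ for $p\le6$, and $n^{-1/p}$ for $p\ge7$.

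*Remark 2.* For $k=0$ and $q<\infty$, (2.4) has the order of $\rho_n$ exactly when
$$\frac1q\ge\Big(1+\frac1r\Big)\frac{\sigma}{2\sigma+1}-\sigma .$$
The maximum of the right side over $\sigma>0$ is $(\sqrt{1+1/r}-1)^2/2$. So Stone's rate holds for every $s$ if and only if $q\le2r(\sqrt{r+1}+\sqrt r)^2$. Under (C) alone, the critical value is $6+4\sqrt2\approx11.66$. In particular, the loss cannot be detected in $L^2$.

### 2.2 *Simultaneous bands*

In this subsection $q=\infty$. Let $H_n(\alpha)$ be the infimum of the numbers $H$ for which some estimator satisfies $P(\|\hat g-\partial m\|_\infty>H)\le\alpha$ for every model in $\mathcal P_r$. This is the half-width of the narrowest fixed-width band of level $1-\alpha$.

**THEOREM 2.** *Uniformly for $n^{-r}\le\alpha\le1/4$,*

$$H_n(\alpha)\asymp\Big(\frac{\log n}n\Big)^{\frac{s-k}{2s+p}}+(\alpha n^r)^{-\frac{s-k}{(r+1)p}}, \tag{2.5}$$

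*and a band centered at $\hat g_n$ attains this order.*

*Remark 3.* At high confidence levels, the pairwise condition is costly for every $s$. For $r=1$ and $\alpha=1/n$, the half-width does not tend to zero. For independent predictors it is $O(\rho_n)$ at the same level, as one sees by taking $r$ large.

The next result concerns the ordinary kernel-weighted fit.

**COROLLARY 1.** *Let $K\ge0$ have bounded support and be positive near the origin, and let $h_n\to0$. Consider the local polynomial fit of a fixed degree with weights $K((X_{i-1}-x)/h_n)$. It is uniquely defined at every $x\in I$, with probability tending to one uniformly over $\mathcal P_1$, if and only if $nh_n^{2p}\to\infty$.*

*Remark 4.* The pointwise intervals of Lu (1999) require $nh_n^{p+6}=O(1)$. For $p\ge6$, no such bandwidth satisfies the condition of Corollary 1.

### 2.3 *Proofs of Theorems 1 and 2*

We use three lemmas, whose proofs are given at the end of this subsection.

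**LEMMA 1.** *For every model in $\mathcal P_r$ and every cube $B\subset I$, the probability that $B$ contains fewer than $n|B|/(2M)$ of $X_0,\dots,X_{n-1}$ is at most $C(n|B|)^{-r}$.*

**LEMMA 2.** *Assume* (A) *and* (D). *For each dyadic cube $B$ of side $\eta\in[h,1]$ there is a random variable $\zeta_B\ge0$ with $P(\zeta_B>y)\le Ce^{-cy\ell}$ for $y\ge1$, such that, whenever $B$ is filled,*

$$\sup_B|\partial\hat m_B-\partial m|\le C(\eta^{s-k}+h^{s-k}\zeta_B). \tag{2.6}$$

**LEMMA 3.** *Let $L_0,L_1,\dots$ be positive integers. There is a stationary ergodic sequence $\{U_t\}_{t\in\mathbb Z}$, any $2r+1$ terms of which are independent and uniform on $I$, with the following property. If $L_j\ge10n$, then with probability at least*

$$0.8\,\{1-\exp(-c_r2^{j(r+1)}L_j^{-r})\},\qquad c_r=80^{-r}/4, \tag{2.7}$$

*some dyadic cube of side $2^{-\lceil(j+1)/p\rceil}$ contains none of $U_0,\dots,U_{n-1}$.*

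**PROOF OF THEOREM 1.** *Upper bound.* Let $\eta(x)$ be the side of the cube $B$ used at $x$, and let $\zeta(x)=\zeta_B$. If no cube is used, put $\eta(x)=2$ and $\zeta(x)=0$. By Lemma 2 and (D),

$$|\hat g_n(x)-\partial m(x)|\le C\{\eta(x)^{s-k}+h^{s-k}\zeta(x)\}. \tag{2.8}$$

Put $v_n=n^{-r/(r+1)}$. By Lemma 1 and the choice of $\Lambda$, a dyadic cube of volume $v\ge h^p$ is unfilled with probability at most $C(nv)^{-r}$. Hence the number $Q_v$ of unfilled cubes of that volume satisfies

$$EQ_v\le Cv^{-1}(nv)^{-r}=C(v_n/v)^{r+1}. \tag{2.9}$$

We first show that $E\|\zeta\|_q\le C$. Let $\zeta^*$ be the maximum of the $\zeta_B$, of which there are at most $2n$. If $q=\infty$, then $\ell=\log n$, and a union bound gives $E\zeta^*\le C$. If $q<\infty$, it gives $E(\zeta^*)^{2q}\le C(\log n)^{2q}$. Let $B_0$ be the cube of side $h$ containing $x$. It is used whenever it is filled, so the Cauchy–Schwarz inequality gives
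$$E\zeta(x)^q\le E\zeta_{B_0}^q+C(nh^p)^{-1/2}(\log n)^q\le C.$$
Integration over $x$ proves the claim.

Next, if $\eta(x)>h$, the cube of side $\eta(x)/2$ containing $x$ is unfilled. Therefore
$$\|\eta(\cdot)^{s-k}\|_q\le h^{s-k}+C\sum_v v^{\sigma+1/q}Q_v^{1/q}.$$
Here $v$ runs over the $O(\log n)$ dyadic volumes in $[h^p,1]$, and for $q=\infty$ we read $Q_v^{1/q}$ as $1\{Q_v\ge1\}$. Since $Q_v$ is an integer, $EQ_v^{1/q}\le\min\{(EQ_v)^{1/q},EQ_v\}$. By (2.9), the expectation of the sum is at most

$$C\sum_{v\le v_n}n^{-r/q}v^{\sigma-r/q}+C\sum_{v>v_n}n^{-r}v^{\sigma+1/q-r-1}. \tag{2.10}$$

If $\sigma>r/q$, the first sum is geometric and at most $Cv_n^{\sigma+1/q}$. Otherwise $q<\infty$, and it is at most $Ch^{s-k}(nh^p)^{-r/q}\log n\le C\rho_n$. If $\sigma+1/q<r+1$, the second sum is at most $Cv_n^{\sigma+1/q}$. Otherwise it is at most $Cn^{-r}\log n\le C\rho_n$. With (2.8), this proves the upper bound.

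*Lower bound.* Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^p$. For a dyadic $\eta\le1$, put

$$m_\omega(x)=a\eta^s\sum_B\omega_B\psi\Big(\frac{x-x_B}\eta\Big),\qquad\omega_B\in\{-1,0,1\}, \tag{2.11}$$

where $B$ runs over the dyadic cubes of side $\eta$. For a small constant $a>0$, all these functions satisfy the bounds on $m$ in (D) with constant one. Take $X_i=U_i$ from Lemma 3, $\nu\equiv1$, and independent $N(0,1)$ errors independent of $\{U_t\}$. These models belong to $\mathcal P_r$, and every term in (1.2) is zero.

Let $\Omega_0$ be the event that some cube of side $\eta$ contains none of the observed predictors. Fix a design in $\Omega_0$ and fix the errors. Pair each $\omega$ having entries $\pm1$ with the vector obtained by reversing its sign at the first empty cube. The two vectors produce the same data, but their targets are at distance $2a\eta^{s-k+p/q}\|\partial\psi\|_q>0$. Any estimator errs by at least half this distance for one of them. Averaging over $\omega$, the design and the errors gives

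$$\max_\omega P_\omega\{\|\hat g-\partial m_\omega\|_q\ge c\,\eta^{p(\sigma+1/q)}\}\ge P(\Omega_0)/2. \tag{2.12}$$

Now take $L_j=\lceil2^{j(r+1)/r}\rceil$ for all $j$. Given $n$, let $j$ be the least index with $L_j\ge10n$, and let $\eta=2^{-\lceil(j+1)/p\rceil}$. Then $\eta^p\asymp v_n$, and (2.7) is bounded away from zero. Thus (2.12) gives the second term of (2.4).

The first term follows from the usual arguments. The Kullback–Leibler divergence between two of our models is $\frac n2\|m_\omega-m_{\omega'}\|_2^2$, just as for an independent design.

For $q<\infty$, take $\eta\asymp n^{-1/(2s+p)}$ and $\omega_B\in\{0,1\}$. Vectors differing in one entry have bounded divergence. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then bounds the $L^1$ risk, and hence the $L^q$ risk, below by $c\eta^{s-k}$.

For $q=\infty$, use the zero function and the $\eta^{-p}$ single bumps. Take $\eta\asymp(n^{-1}\log n)^{1/(2s+p)}$ so small that each divergence from zero is at most $\frac1{10}\log\eta^{-p}$. Theorem 2.5 of Tsybakov (2009) gives

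$$\max_\omega P_\omega\{\|\hat g-\partial m_\omega\|_\infty\ge c\rho_n\}\ge1/2. \tag{2.13}$$

This completes the proof. □

**PROOF OF THEOREM 2.** By Lemma 2, $P(\zeta^*>C)\le n^{-r}/2\le\alpha/2$ for a suitable $C$. Let $v$ be the least dyadic volume in $[h^p,1]$ for which the right side of (2.9) is at most $\alpha/2$. With probability at least $1-\alpha/2$, all cubes of volume $v$ are filled, and then $\eta(x)^p\le v$ everywhere. Since
$$v\le h^p+C(\alpha n^r)^{-1/(r+1)},$$
the upper bound follows from (2.8). If no such $v$ exists, then $\alpha n^r\le C$, and the bound $\eta(x)\le2$ suffices.

For the lower bound, (2.13) supplies the first term. For the second, take all $L_j$ equal to $10n$. Let $j\ge0$ be least with $c_r2^{j(r+1)}(10n)^{-r}\ge12\alpha$. Since $\alpha n^r\ge1$, we have $2^{-j}\ge c(\alpha n^r)^{-1/(r+1)}$. By (2.7), the right side of (2.12) is at least $0.4(1-e^{-12\alpha})$, which exceeds $\alpha$ for $0<\alpha\le1/4$. □

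**PROOF OF COROLLARY 1.** Choose $J$ in (2.1) for the given degree. Choose a dyadic side $\eta$, comparable with $h_n$, such that the weights at any $x$ are positive on the cube of side $\eta$ containing $x$. By Lemma 1, all cells of all these cubes are occupied, except with probability $O(n^{-1}h_n^{-2p})$. Then (2.1) makes every fit unique.

Conversely, suppose that $nh_n^{2p}$ is bounded along a subsequence. Take $L_j=10n$ in Lemma 3, and let $j$ be the largest index for which a cube of the side stated there is wider than the kernel window. Then $2^j$ is comparable with $h_n^{-p}$, so (2.7), with $r=1$, is bounded away from zero. All weights vanish at the center of the empty cube. □

**PROOF OF LEMMA 1.** Let $S$ be the count and $\pi=P(X_0\in B)\ge|B|/M$. The event in question implies $|S-n\pi|>n\pi/2$. By (C),
$$\operatorname{Var}S\le n\{(2p-1)\pi+2M|B|^2\}\le Cn\pi,$$
and Chebyshev's inequality settles the case $r=1$. For $r\ge2$ we may assume $n|B|\ge1$. The central moment of $S$ of order $2r$ equals that of a binomial variable, so it is at most $C(n\pi)^r$. Apply Markov's inequality. □

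**PROOF OF LEMMA 2.** Write $\phi_i=\phi((X_{i-1}-x_B)/\eta)$. The $\chi_i$ are $\mathcal F_{i-1}$-measurable, and $\sum\chi_i\le2^{Jp}N$. When $X_{i-1}\in I$, we have $E(Y_i^2\mid\mathcal F_{i-1})\le C$, and we write
$$\tilde Y_i=m(X_{i-1})+\lambda_i+e_i,\qquad e_i=\tilde Y_i-E(\tilde Y_i\mid\mathcal F_{i-1}).$$
Since $|\tilde Y_i-Y_i|\le Y_i^2/T$, we have $|\lambda_i|\le C/T$.

Each coordinate of $Z=\sum\chi_i\phi_ie_i$ is the final value of a martingale with increments at most $2T$ and predictable variation at most $CN$. By the inequality of Freedman (1975), its absolute value exceeds $t$ with probability at most $2\exp\{-ct^2/(N+Tt)\}$. Put $\zeta_B=|Z|/(N\ell)^{1/2}$. Since $T(N\ell)^{1/2}=N$, the stated tail bound follows.

If $B$ is filled, the retained predictors split into $N$ sets with one point in each cell. By (2.1), $\sum\chi_i\phi_i\phi_i^T$ has smallest eigenvalue at least $cN$. Let $\beta^T\phi((x-x_B)/\eta)$ be the Taylor polynomial of $m$ at $x_B$. On $B$ its remainder is at most $C\eta^s$, and $\partial$ of its remainder is at most $C\eta^{s-k}$. The normal equations of (2.3) give
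$$|\hat\beta-\beta|\le C(\eta^s+T^{-1}+|Z|/N)\le C(\eta^s+h^s\zeta_B).$$
Differentiation contributes a factor $C\eta^{-k}$, and $\eta\ge h$. This proves (2.6). □

**PROOF OF LEMMA 3.** Identify a point of $I$ with a binary sequence by interleaving the binary digits of its coordinates. We generate the digits of all the $U_t$ together, one level at a time.

At level $j\ge0$, start a new block at each $t\in\mathbb Z$ independently with probability $1/L_j$. For each block and each word $w\in\{0,1\}^j$, let $\mathcal T$ be the set of times in the block whose first $j$ digits form $w$. Assign digit $j+1$ at these times, in time order, from the random vector of length $\#\mathcal T$ described in the Appendix. Generate this vector from a uniform variable indexed by $j$, $w$ and the first time of the block. All these uniform variables and all block starts are independent.

The sequence $\{U_t\}$ is a function of a two-sided i.i.d. sequence, and this function commutes with the shift. So $\{U_t\}$ is stationary and ergodic. Given all blocks and the first $j$ digits at all times, the next digits at any $2r+1$ times are independent and fair. By induction, any $2r+1$ of the $U_t$ are independent and uniform.

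Suppose that $L=L_j\ge10n$. The level-$j$ block containing time $0$ has mean length $2L-1$. It fails to contain $0,\dots,n-1$ with probability at most $n/L\le0.1$, and it is longer than $20L$ with probability at most $0.1$. Condition on the blocks and on the first $j$ digits, and suppose that neither event occurs.

At least $2^{j-1}$ words then have $\#\mathcal T\le40L2^{-j}$ in this block. If one of these sets is empty, the word $w1$ does not occur in the block. Otherwise, independently for each such word, all new digits are zero with probability at least $\frac12(80L2^{-j})^{-r}$. Hence some word $w1$ fails to occur in the block with conditional probability at least $1-\exp(-c_r2^{j(r+1)}L^{-r})$. The points whose expansion begins with $w1$ include a dyadic cube of side $2^{-\lceil(j+1)/p\rceil}$. □

## 3. Nonlinear autoregression

We now turn to the scalar series

$$x_i=m(X_{i-1})+\nu^{1/2}(X_{i-1})\varepsilon_i,\qquad X_i=(x_i,\dots,x_{i-p+1})^T, \tag{3.1}$$

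which is (1.1) with $Y_i=x_i$. Here the design cannot be chosen separately from $m$, so the lower bound of Theorem 1 does not apply directly.

### 3.1 *Independent innovations*

If the $\varepsilon_i$ are i.i.d. and independent of the past, then $\{X_i\}$ is a Markov chain. The next theorem requires no geometric ergodicity and no restriction on $s$.

**THEOREM 3.** *Let $\mathcal M$ be the class of models in $\mathcal P_1$ for which $\{X_i\}$ is a Markov chain. Then $R_n(\mathcal M)\asymp\rho_n$ for $1\le q\le\infty$, and $\hat g_n$ attains this order if $\Lambda$ is large enough.*

**PROOF.** The lower bound $c\rho_n$ above applies to an independent uniform design. For the upper bound, we show that all cubes of side $h$ are filled except with probability $C/n$. The result then follows from (2.8) and the bound $E\|\zeta\|_q\le C$.

Let $B$ be a cell of such a cube. Put $\pi=P(X_0\in B)$, $V_t=\sum_{j=1}^t1_B(X_j)$ and $C_1=p+M^2$. Let $P_u$ denote the law of the chain started at $u$. Dividing (1.2) by $f(u)\ge1/M$ shows that, for almost every $u\in I$ and all $t$,
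$$|E_uV_t-t\pi|\le C_1 .$$
The Markov property then gives $E_uV_t^2\le(1+2t\pi+2C_1)E_uV_t$. Take $t=\lceil2C_1M/|B|\rceil$, so that $t\pi\ge2C_1$. Then
$$P_u(V_t\ge1)\ge(E_uV_t)^2/E_uV_t^2\ge1/7 .$$
The exceptional set of $u$ is almost surely never visited, by stationarity.

Let $\tau_1$ be the first time $i\ge0$ with $X_i\in I$, and let $\tau_{l+1}$ be the first such time $i\ge\tau_l+t$. Call trial $l$ a success if $\tau_l=\infty$ or if $B$ is visited during $(\tau_l,\tau_l+t]$. Given the earlier trials, a success has probability at least $1/7$.

By Lemma 1, outside one event of probability at most $C/n$, the chain visits $I$ at least $n/(2M)$ times before time $n$. Each visit lies in an interval $[\tau_l,\tau_l+t)$. So the first $D=\lceil n/(2Mt)\rceil-1$ trials end before time $n$. Since $t\le Ch^{-p}$, we have $D\ge14N$ when $\Lambda$ is large. By Azuma's inequality, fewer than $N$ of the first $D$ trials succeed with probability at most $e^{-cN}$. A union bound over at most $Cn$ cells completes the proof. □

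### 3.2 *Martingale difference innovations*

In this subsection, $I=[p,p+1)\times\dots\times[1,2)$ and $M\ge\max\{2^{3p+1},100(p+2)^2\}$. Let $\mathcal A$ be the class of models (3.1) in $\mathcal P_1$ with constant $\nu$ and bounded innovations.

**THEOREM 4.** *For this $I$ and $M$, and for $1\le q\le\infty$,*
$$R_n(\mathcal A)\ge c\,n^{-(s-k)/(2p)-1/(2q)}.$$
*By Theorem 1, this is the exact order of $R_n(\mathcal A)$ whenever it is at least of the order of $\rho_n$. In particular, it is the exact order for $q=\infty$ and $s<p/2$.*

**PROOF.** Translate to $I$ the functions (2.11) and the sequence $\{U_t\}$ of Lemma 3, with $r=1$ and $L_j=4^j$. Fix $m=m_\omega$, which vanishes outside $I$ and satisfies $|m|\le1$. Put $\nu=100(p+2)^2$.

Take the following auxiliary variables, independent of each other and of $\{U_t\}$: fair bits $\kappa_t$ and $\theta_t$; variables $z_t$ uniform on $[0,1)$; and symmetric variables $\xi_t$ with $|\xi_t|$ uniform on $[\sqrt{3/7},2\sqrt{3/7}]$. Note that $E\xi_t^2=1$.

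Call $t$ *marked* if $\kappa_t=1$ and $\kappa_{t-1}=\dots=\kappa_{t-2p}=0$. Marked times are more than $2p$ apart. For marked $t$ put $(W_t,\dots,W_{t-p+1})^T=U_t$, and at all remaining times put $W_i=z_i$. Call $t$ *active* if it is marked and $\theta_t=\dots=\theta_{t-p+1}=1$. Let $\mu_i=m(U_{i-1})$ if $i-1$ is active, and $\mu_i=0$ otherwise. With $\delta_i=W_i-\mu_i$, define the stationary series

$$x_i=\begin{cases}\mu_i+\delta_i,&\theta_i=1,\\ \mu_i-\delta_i+(2\nu-2\delta_i^2)^{1/2}\xi_i,&\theta_i=0.\end{cases} \tag{3.2}$$

We first verify (3.1), (A) and (D). If $\theta_i=1$, then $x_i=W_i$. If $\theta_i=0$, then $|x_i|>p+1$, because $|\delta_i|\le p+2$ and the square root exceeds $14(p+2)$. Also $W_i\in[p,p+1)$ only when $i$ is marked. Hence $X_i\in I$ exactly when $i$ is active, and then $X_i=U_i$. It follows that $\mu_i=m(X_{i-1})$ and that $f=2^{-3p-1}$ on $I$.

Let $\mathcal F_i$ be generated by the whole sequences $U,\kappa,z$ and by $\theta_l,\xi_l$ for $l\le i$. Then $\mu_i$ and $\delta_i$ are $\mathcal F_{i-1}$-measurable. By (3.2), $x_i-\mu_i$ is bounded, with conditional mean zero and conditional variance $\nu$.

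We next verify (C). The vector $X_i$ depends only on the auxiliary variables with indices in $[i-3p,i+p-1]$, and on $U_t$ for marked $t\in[i-p,i+p-1]$. There is at most one such $t$. Given the auxiliary variables, $(X_0,X_j)$ therefore involves at most two of the $U_t$. So its law is unchanged if $\{U_t\}$ is replaced by an independent uniform sequence.

After this replacement, $X_0$ and $X_j$ are independent for $j\ge4p$. Moreover, given $\kappa$, $\theta$ and $(W_l,\xi_l)_{l<i}$, the variable $x_i$ has a density bounded by one. Indeed, it is uniform on a unit interval if $\theta_i=1$, and the term in $\xi_i$ gives the bound if $\theta_i=0$. Thus $f\le1$ and $f_j\le1$ for $j\ge p$. The sum in (1.2) is at most $3p$, and the model belongs to $\mathcal A$.

Finally, with $\{U_t\}$ and the auxiliary variables fixed, the data $x_{1-p},\dots,x_n$ depend on $m$ only through $m(U_t)$, $-p\le t<n$. By Lemma 3, with probability at least $c$ these points avoid a dyadic cube of side $\eta$, where $\eta^p\asymp n^{-1/2}$. The pairing argument for (2.12) applies unchanged and gives the result. □

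## Appendix: Bits with limited independence

For every $b\ge1$ there is a random vector of $b$ fair bits, any $2r+1$ or fewer of which are independent, that equals zero with probability at least $\frac12(2b)^{-r}$. We recall the coding construction of Alon *et al.* (1986).

Choose an integer $e$ with $b<2^e\le2b$, and distinct nonzero elements $y_1,\dots,y_b$ of the field $\mathbb F_{2^e}$. Regard
$$u_i=(1,y_i,y_i^3,\dots,y_i^{2r-1})\in\mathbb F_2\times\mathbb F_{2^e}^{\,r}$$
as a vector in $\mathbb F_2^{1+er}$. Suppose that a nonempty set of at most $2r+1$ of these vectors sums to zero. By the first coordinate its size is even, hence at most $2r$. The power sums of the corresponding $y_i$ vanish for odd exponents below $2r$. By squaring, they vanish for all exponents $1,\dots,2r$. This contradicts the nonvanishing of the Vandermonde determinant.

Thus any $2r+1$ or fewer of the $u_i$ are linearly independent. If $\gamma$ is uniform on $\mathbb F_2^{1+er}$, the bits $\gamma^Tu_i$ have the required independence. They all vanish when $\gamma=0$, which has probability $2^{-1-er}\ge\frac12(2b)^{-r}$.
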